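# A geometry-independent Schur complement preconditioner for fictitious domain problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit matrix that is spectrally equivalent to the inverse of the multiplier Schur complement of the fictitious domain method. The background space consists of tensor-product Lagrange elements on a dyadic grid of size $h$ in a cube, and the multiplier basis is nonnegative. The immersed mesh is either no coarser than a fixed multiple of $h$, and otherwise arbitrary, or shape-regular, quasi-uniform and of codimension at most one. The equivalence constants do not depend on the mesh sizes, on the shape or topology of the immersed set, or on the number and mutual distances of its components. No inf-sup condition is needed.

For $l$ constraints and $n_c$ components, one application costs $O(l+n_c\log(1/h))$ operations and one solve with a near-field matrix. A diagonal scaling replaces that solve if the constraints have bounded local density and satisfy a mesh-dependent inf-sup condition. For the Poisson problem, MINRES then converges at a geometry-independent rate with the unmodified background solver. For the Stokes problem, the eigenvalues of the preconditioned Schur complement are determined, up to constants, by the constrained pressure problem alone.

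**Keywords:** Preconditioning; Fictitious domain method; Schur complement; Capacitance matrix; Multilevel methods; Non-matching meshes.

## 1 Introduction

Capacitance matrix methods [5, 6] and fictitious domain methods with Lagrange multipliers [7, 8] solve a boundary value problem on a simple background domain and impose the geometry through constraints. For the Poisson and Stokes equations, the system matrices are

$$
\begin{bmatrix}\mathsf A&\mathsf C^T\\ \mathsf C&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\mathsf A&\mathsf B^T&\mathsf C^T\\ \mathsf B&0&0\\ \mathsf C&0&0\end{bmatrix}.
\tag{1}
$$

Only the coupling matrix $\mathsf C\in\mathbb R^{l\times n}$ encodes the immersed set $\Gamma$. On a fixed grid, one fast solver for $\mathsf A$ therefore serves every geometry and every time step. To exploit this, one needs a preconditioner for the dense Schur complement $\mathsf S=\mathsf C\mathsf A^{-1}\mathsf C^T$.

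On a fixed regular interface, and under an inf-sup condition, $\mathsf S$ represents the $H^{-1/2}(\Gamma)$ norm. It can then be preconditioned by fractional surface operators [9] or operators of opposite order [10]. The constants depend on $\Gamma$, and this cannot be avoided by a preconditioner that treats the components of $\Gamma$ separately (Section 6.2). Hierarchical extension operators [12] and multilevel methods for unresolved domains [13] also need geometric hypotheses for uniform bounds. Graph Laplacian solvers [14] need none, but they work on the constrained bulk matrix and their cost bounds contain additional logarithms.

Benzi, Feder, Heltai and Mugnaioni [1] point out that, for non-matching meshes, no good spectrally equivalent approximation of $\mathsf S$ was known. They observe mesh-dependent iteration counts for the BFBt approximation [11], and they avoid $\mathsf S$ by an augmented Lagrangian (AL) reformulation, later generalized in [2]. Augmentation moves the geometry into the $(1,1)$-block, which then needs its own solver. Recent preconditioners without augmentation [3, 4] address the different systems that arise from elliptic interface problems with distributed multipliers.

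In this paper we answer the question raised in [1], with constants that are uniform over all geometries. We work on dyadic tensor-product grids in a cube, under a condition on the individual multiplier basis functions (Assumption 2). The results are as follows.

* An explicit matrix $\Pi_{\mathsf W}$ is spectrally equivalent to the pseudoinverse of $\mathsf S$ (Theorem 1). The set $\Gamma$ may have junctions, contacts and any number of components, and $\mathsf C$ may be rank deficient. Applying $\Pi_{\mathsf W}$ takes multilevel sweeps over the nodes next to $\Gamma$ and one solve with a near-field matrix $\mathsf W$.
* For constraints of bounded local density that satisfy the rescaled inf-sup condition of [1], $\mathsf W$ can be replaced by a diagonal matrix (Theorem 4). The whole cost is then $O(l+n_c\log(1/h))$.
* The same matrix preconditions the single-layer operator on any collection of locally separated flat panels of comparable size (Corollary 2).

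For the Stokes problem we remove the ill-conditioning due to the multiplier (Theorem 2). The pressure inf-sup constant may still depend on the geometry.

Several ingredients come from earlier work. The two sweeps have the form of the pull-push interpolation used in computer graphics [15]. Their weights follow the series-parallel rule that is exact on trees [16, 17]. We use the standard multilevel norm estimates [18, 19], Dorronsoro's affine approximation estimate [20] and Carleson's embedding argument. Inequality (17) below is a discrete relative of the capacitary Hardy inequality in [21], and Theorem 3 is a finite, algorithmic relative of the trace problem studied in [22]; we use neither result. The new point is that, with the right weights, pull-push interpolation has quasi-minimal energy for every set of nodes, with no logarithmic loss.

Section 2 introduces the Poisson problem, the preconditioner and the main theorem. Section 3 treats the Stokes problem. Section 4 contains the spectral analysis, and Section 5 the inexact variant. Section 6 discusses cost and examples, and Section 7 concludes. Standard estimates are proved in the Appendix.

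## 2 Poisson fictitious domain problem and notation

Let $\Omega=(0,1)^d$, $d\ge2$, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. We set

$$a(u,v)=(\nabla u,\nabla v)_\Omega+\sigma(u,v)_\Omega ,\qquad \sigma\ge0 .$$

The Poisson problem corresponds to $\sigma=0$, and an implicit time step to $\sigma>0$.

The constraints are given by nonzero finite positive measures $\nu_1,\dots,\nu_l$ with compact support in $\Omega$. We write $\nu_\alpha(v)=\int v\,d\nu_\alpha$, $|\nu_\alpha|=\nu_\alpha(1)$ and $\nu(v)=(\nu_\alpha(v))_{\alpha=1}^l$. The immersed set is $\Gamma=\bigcup_\alpha\operatorname{supp}\nu_\alpha$. For a boundary multiplier with nonnegative basis functions $\psi_\alpha$, one has $d\nu_\alpha=\psi_\alpha\,ds$. Volume multipliers, point constraints and couplings assembled by positive quadrature rules are also included.

Given a finite element space $V_h\subset H^1_0(\Omega)$, we seek $u\in V_h$ and $\lambda\in\mathbb R^l$ with

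$$
a(u,v)+\lambda^T\nu(v)=(f,v)_\Omega\quad\forall v\in V_h,\qquad \nu(u)=g .
\tag{2}
$$

This is the first system in (1), where $\mathsf A$ represents $a$ and $\mathsf C$ represents $\nu$. A superscript $+$ denotes the pseudoinverse. We will repeatedly use the elementary identity

$$
g^T\mathsf S^+g=\min\{a(v,v):\ v\in V_h,\ \nu(v)=g\},\qquad g\in\operatorname{Ran}(\mathsf C).
\tag{3}
$$

### 2.1 Finite element discretization and mesh assumptions

Let $h_j=2^{-j}$, $Z_j=h_j\mathbb Z^d$ and $X_j=Z_j\cap\Omega$. The multilinear hat function of level $j$ at $y\in Z_j$ is $\varphi_{j,y}$, and $V_j=\operatorname{span}\{\varphi_{j,y}:y\in X_j\}$. We identify $V_j$ with the grid functions on $Z_j$ that vanish outside $X_j$.

Fix $h=2^{-L}$ and a degree $k\geq 1$. Let $\widetilde V_h\subset H_0^1(\Omega)$ be the $\mathcal Q_k$ Lagrange space on the uniform grid of size $h$.

**Assumption 1.** $V_h$ is a subspace of $\widetilde V_h$. It contains every nodal basis function of $\widetilde V_h$, and every $\varphi_{j,y}$ with $j\le L$ and $y\in X_j$, that does not vanish identically on $\Gamma$.

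This holds for $V_h=\widetilde V_h$. It also holds on locally refined dyadic meshes with hanging nodes, provided that, on each level up to $L$, the cells meeting $\Gamma$ and all cells touching them belong to the refinement tree.

**Assumption 2.** There are $H=2^{-J}$, with $1\le J\le L$, and $c_0\ge1$ such that $\sigma\le H^{-2}$ and, for every $\alpha$ and every cube $Q$ of side $t\in[h,H]$,

$$
\operatorname{diam}\operatorname{supp}\nu_\alpha\le c_0H,
\qquad
\nu_\alpha(\mathbf 1_Q)\le c_0\,(t/H)^{d-1}\,|\nu_\alpha| .
\tag{4}
$$

**Remark 1.** Condition (4) concerns one constraint at a time, and says nothing about their relative positions. There are two main cases.

1. If all supports have diameter at most $c_0h$, take $H=h$. The second inequality is then automatic. The immersed elements may have any dimension and shape, and may be arbitrarily small.
2. If the multiplier lives on a shape-regular, quasi-uniform surface or volume mesh of size $h_\Gamma\ge h$, take $H$ comparable to $h_\Gamma$. Then (4) holds for piecewise constant, linear, multilinear or Bernstein bases, with $c_0$ independent of $h_\Gamma/h$.

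Thus, for the immersed meshes of [1], all mesh ratios are covered with the same $c_0$.

We write $\lesssim$ for an inequality up to a constant that depends only on $d$, $k$ and $c_0$.

### 2.2 Multilevel preconditioner

For finitely supported functions on $Z_j$, put

$$\langle u,v\rangle_j=h_j^{d-2}\sum_{y\in Z_j}u(y)v(y),\qquad \|u\|_j^2=\langle u,u\rangle_j .$$

Let $P$ be multilinear interpolation from $Z_{j-1}$ to $Z_j$, that is, $(Pu)(y)=\sum_z\varphi_{j-1,z}(y)u(z)$. Its adjoint in these inner products is $R=2^{2-d}P^T$. Both have nonnegative entries, and $P1=1$, $R1=4$. Products and quotients of grid functions are taken pointwise.

Let $\mathcal K$ be the set of $y\in X_J$ for which $\varphi_{J,y}$ does not vanish identically on $\Gamma$. The coarsest level $j_0$ is the largest integer with $4^{j_0}\le\max\{4,\sigma\}$. Hence $1\le j_0\le J$, and $j_0=1$ for the Poisson problem.

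The geometry enters through weights $\theta_j,\chi_j$ on $Z_j$, for $j_0\le j\le J$:

$$
\theta_J=3\cdot\mathbf 1_{\mathcal K},\qquad
\chi_j=\frac{\theta_j}{1+\theta_j},\qquad
\theta_{j-1}=R\chi_j .
\tag{5}
$$

By induction, $0\le\theta_j\le3$ and $0\le\chi_j\le 3/4$, and both vanish outside $\overline\Omega$. One may think of $\theta_j(y)$ as the relative capacity of $\Gamma$ near $y$ at scale $h_j$.

Given $x\in\mathbb R^{\mathcal K}$, extended by zero, we perform one sweep from fine to coarse and one from coarse to fine:

$$
b_J=\theta_Jx,\qquad b_{j-1}=R\Big(\frac{b_j}{1+\theta_j}\Big),
\tag{6}
$$

$$
u_{j_0-1}=0,\qquad u_j=\frac{Pu_{j-1}+b_j}{1+\theta_j}\ \text{ on }X_j,\qquad u_j=0\ \text{ elsewhere}.
\tag{7}
$$

The symmetric matrix $\mathsf N$ is defined by

$$
x^T\mathsf Nx=\sum_{j=j_0}^J\|w_j\|_j^2,\qquad w_j=u_j-Pu_{j-1}.
\tag{8}
$$

Call $y\in X_j$ *active* if $\theta_j(y)>0$. This happens exactly when $\varphi_{j,y}$ is positive at some node of $\mathcal K$. The hat functions of active nodes therefore do not vanish identically on $\Gamma$, and they belong to $V_h$. On $X_j$ we have $w_j=b_j-\theta_ju_j$, and $b_j$ vanishes wherever $\theta_j$ does. So $w_j$ is supported on the active nodes, and (5)–(7) need only be evaluated there.

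Next we connect the nodes to the constraints. For each $y\in\mathcal K$ choose an index $\alpha(y)$ with $\nu_{\alpha(y)}(\varphi_{J,y})>0$, and set

$$
(\mathsf Tg)(y)=g_{\alpha(y)}/|\nu_{\alpha(y)}| .
$$

Let $\mathsf C_j$ be the matrix with columns $\nu(\varphi_{j,y})$, $y\in X_j$. Let $\mathsf C_h$ be the corresponding matrix for the nodal basis of $\widetilde V_h$. The *near-field matrix* is

$$
\mathsf W=h^{2-d}\,\mathsf C_h\mathsf C_h^T+\sum_{J\le j<L}h_j^{2-d}\,\mathsf C_j\mathsf C_j^T .
\tag{9}
$$

It couples only constraints at distance $O(H)$. For $H=h$ it is, up to scaling, the Gram matrix that also appears in BFBt. Our approximation of $\mathsf S^+$ is

$$
\Pi_{\mathsf W}=\mathsf T^T\mathsf N\mathsf T+(\mathsf I-\mathsf C_J\mathsf T)^T\,\mathsf W^+\,(\mathsf I-\mathsf C_J\mathsf T).
\tag{10}
$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $c_*,c^*>0$, depending only on $d$, $k$ and $c_0$, such that $\Pi=\Pi_{\mathsf W}$ satisfies*

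$$
c_*\,g^T\mathsf S^+g\le g^T\Pi g\le c^*\,g^T\mathsf S^+g\qquad\forall g\in\operatorname{Ran}(\mathsf C).
\tag{11}
$$

*In particular, if $\mathsf C$ has full row rank, then $\operatorname{Spec}(\Pi_{\mathsf W}\mathsf S)\subset[c_*,c^*]$.*

The proof is given in Section 4.

**Remark 2 (Relation to augmentation).** Let $\mathsf C$ have full row rank and let $\mathsf Y$ be symmetric positive definite (SPD). The Schur complement associated with $\mathsf A+\gamma\mathsf C^T\mathsf Y^{-1}\mathsf C$ has inverse $\mathsf S^{-1}+\gamma\mathsf Y^{-1}$ [23]. AL preconditioners keep only the second term. By Theorem 1, $\Pi_{\mathsf W}+\gamma\mathsf Y^{-1}$ is equivalent to the whole sum, uniformly in $\mathsf Y$ and in $\gamma\ge0$.

## 3 Stokes fictitious domain problem

Consider the second system in (1), with velocity space $V_h^d$ and any pressure space $Q_h$ of dimension $m$. Let $\mathsf M_p$ be the pressure mass matrix and let $\mathsf B$ represent $-(\nabla\cdot\mathbf v,q)_\Omega$. The matrices $\mathsf A$, $\mathsf C$, $\mathsf S$ and $\Pi$ now act componentwise. We assume that $\mathsf C$ has full row rank; otherwise one restricts the multiplier to $\operatorname{Ran}(\mathsf C)$. Define

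$$
\Sigma=\begin{bmatrix}\mathsf B\\ \mathsf C\end{bmatrix}\mathsf A^{-1}\begin{bmatrix}\mathsf B^T&\mathsf C^T\end{bmatrix},
\qquad
\mathsf F=\mathsf S^{-1}\mathsf C\mathsf A^{-1}\mathsf B^T,
\qquad
\mathsf S_0=\mathsf B\mathsf A^{-1}\mathsf B^T-\mathsf F^T\mathsf S\mathsf F .
$$

The matrix $\mathsf S_0$ is the pressure Schur complement for velocities in $\ker\mathsf C$. Since $\|\nabla\cdot\mathbf v\|\le\|\nabla\mathbf v\|$ on $H_0^1(\Omega)^d$, both $\mathsf S_0$ and $\mathsf F^T\mathsf S\mathsf F$ lie between $0$ and $\mathsf M_p$. Let $\tau_1\le\dots\le\tau_m\le1$ be the eigenvalues of $\mathsf M_p^{-1}\mathsf S_0$, and put $\tau_i=1$ for $i>m$.

**Theorem 2.** *If $\Pi$ satisfies (11), the increasingly ordered eigenvalues $\lambda_i$ of $\operatorname{diag}(\mathsf M_p^{-1},\Pi)\,\Sigma$ satisfy*

$$\tfrac13\min\{1,c_*\}\,\tau_i\le\lambda_i\le3\max\{1,c^*\}\,\tau_i\qquad\text{for all }i .$$

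*Proof.* In the variables $q$ and $\mu'=\mu+\mathsf Fq$, the quadratic form of $\Sigma$ at $(q,\mu)$ is $q^T\mathsf S_0q+\mu'^T\mathsf S\mu'$. Its eigenvalues relative to $q^T\mathsf M_pq+\mu'^T\mathsf S\mu'$ are the $\tau_i$. Because $\mathsf F^T\mathsf S\mathsf F\le\mathsf M_p$, the latter form lies between $1/3$ and $3$ times $q^T\mathsf M_pq+\mu^T\mathsf S\mu$. The claim follows from (11) and the Courant–Fischer theorem. $\square$

Any small eigenvalue that remains therefore comes from the pressure stability of the constrained velocity space. We make no claim about the size of $\tau_1,\dots,\tau_m$.

## 4 Spectral analysis

The main step is the following result on $\mathsf N$. In it, and throughout Sections 4.1 and 4.2, all constants depend only on $d$.

**Theorem 3.** *Let $\mathcal K$ be any subset of $X_J$, let $0\le\sigma\le H^{-2}$, and let $x\in\mathbb R^{\mathcal K}$.*

*(i) There is a linear combination $U$ of active hat functions with $U=x$ on $\mathcal K$ and $a(U,U)\lesssim x^T\mathsf Nx$.*

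*(ii) For $v\in H^1_0(\Omega)$, let $\bar v_J(y)$ be the mean of $v$ over the cube of side $H$ centred at $y$. Then*

$$x^T\mathsf Nx\lesssim a(v,v)+\|\mathbf 1_{\mathcal K}(x-\bar v_J)\|_J^2 .$$

We first collect some standard estimates. Extend $v\in H_0^1(\Omega)$ to $\mathbb R^d$ by odd reflections, and multiply by a fixed smooth cutoff equal to one on $[-1,2]^d$. The result $\tilde v$ satisfies $\|\nabla\tilde v\|_{L^2(\mathbb R^d)}\lesssim\|\nabla v\|$.

For $j\ge1$ and $y\in Z_j\cap\overline\Omega$, let $\bar v_j(y)$ be the mean of $\tilde v$ over $y+[-h_j/2,h_j/2]^d$. Set $\bar v_j=0$ at all other nodes. By oddness $\bar v_j$ vanishes on $\partial\Omega$, so $\bar v_j\in V_j$. We also put $Q_{j,y}=y+[-2h_j,2h_j]^d$, and let $F_j(y)$ be the mean of $|\nabla\tilde v|$ over $Q_{j,y}$.

Finally, for $z,z'\in Z_j$ define

$$
\kappa_j^*(z,z')=\tfrac34\,2^{2-d}\sum_{y\in Z_{j+1}}\varphi_{j,z}(y)\varphi_{j,z'}(y),
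\qquad
(\mathcal L_j^*u)(z)=\sum_{z'}\kappa^*_j(z,z')\big(u(z)-u(z')\big).
$$

The stencil $\kappa_j^*$ is translation invariant and even, and its row sums equal $3$. In particular, $\mathcal L_j^*$ annihilates affine functions.

**Lemma 1.** *For any finite family $w_j\in V_j$, $j\ge i$, the sum $w=\sum_j w_j$ satisfies*

$$
a(w,w)\lesssim(1+\sigma h_i^2)\sum_j\|w_j\|_j^2 .
\tag{12}
$$

*For $v\in H_0^1(\Omega)$,*

$$
\|\bar v_j\|_j\le h_j^{-1}\|v\|,\qquad \|\nabla\bar v_j\|+h_j^{-1}\|v-\bar v_j\|\lesssim\|\nabla v\|,
\tag{13}
$$

$$
\sum_{j\ge2}\|\bar v_j-P\bar v_{j-1}\|_j^2+\sum_{j\ge1}\|\mathbf 1_{X_j}\mathcal L_j^*\bar v_j\|_j^2\lesssim\|\nabla v\|^2 .
\tag{14}
$$

*Moreover, $|\bar v_j(z)-\bar v_j(z')|\lesssim h_jF_j(z)$ whenever $z,z'\in Z_j\cap\overline\Omega$ and $|z-z'|_\infty\le h_j$.*

The proof is in the Appendix.

### 4.1 A variational problem solved by the two sweeps

Let $\mathcal X=V_{j_0}\times\dots\times V_J$, with the convention $e_{j_0-1}=0$ for $e\in\mathcal X$. For $j_0\le j<J$ and $z,z'\in Z_j$, set

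$$
\kappa_j(z,z')=2^{2-d}\sum_{y\in Z_{j+1}}\chi_{j+1}(y)\,\varphi_{j,z}(y)\varphi_{j,z'}(y).
$$

These numbers are symmetric in $z,z'$. They vanish unless $z,z'\in\overline\Omega$ and $|z-z'|_\infty\le h_j$. By (5),

$$
0\le\kappa_j\le\kappa_j^*,\qquad \sum_{z'}\kappa_j(z,z')=\theta_j(z).
\tag{15}
$$

Define $\mathcal L_j$ as $\mathcal L_j^*$, with $\kappa_j$ in place of $\kappa_j^*$. For $p,q\in V_j$, (15) gives

$$
\begin{aligned}
\mathcal G_j(p,q)&:=\langle\theta_jp,q\rangle_j-\langle\chi_{j+1}Pp,Pq\rangle_{j+1}
=\langle\mathcal L_jp,q\rangle_j\\
&=\frac{h_j^{d-2}}2\sum_{z,z'}\kappa_j(z,z')\big(p(z)-p(z')\big)\big(q(z)-q(z')\big).
\end{aligned}
$$

On $\mathcal X$ we introduce the symmetric positive semidefinite forms

$$
\mathcal E(e,e')=\sum_{j=j_0}^J\langle e_j-Pe_{j-1},\,e'_j-Pe'_{j-1}\rangle_j,
\qquad
\mathcal G(e,e')=\sum_{j=j_0}^{J-1}\mathcal G_j(e_j,e_j'),
$$

$$
\mathcal B(e,e')=\mathcal E(e,e')+\langle\theta_Je_J,e_J'\rangle_J+\mathcal G(e,e').
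$$

If $u\in\mathcal X$ is given by (7), then $x^T\mathsf Nx=\mathcal E(u,u)$.

**Lemma 2.** *For all $e\in\mathcal X$,*

$$
\mathcal B(u,e)=\langle\theta_Jx,e_J\rangle_J,
\tag{16}
$$

$$
\sum_{j=j_0}^J\|\theta_je_j\|_j^2\le9\,\mathcal B(e,e).
\tag{17}
$$

*Proof.* Put $s_j(e)=e_j-(1+\theta_j)^{-1}Pe_{j-1}$, which vanishes outside $X_j$. At each node,

$$
(e_j-Pe_{j-1})^2+\theta_je_j^2-\chi_j(Pe_{j-1})^2=(1+\theta_j)\,s_j(e)^2 .
$$

Multiply by $h_j^{d-2}$, sum over nodes and levels, and polarize. This gives

$$
\mathcal B(e,e')=\sum_j\langle(1+\theta_j)s_j(e),s_j(e')\rangle_j .
$$

By (7), $(1+\theta_j)s_j(u)=b_j$ on $X_j$. Hence, using (6) and $e_{j_0-1}=0$,

$$
\mathcal B(u,e)=\sum_{j=j_0}^J\langle b_j,s_j(e)\rangle_j
=\sum_{j=j_0}^J\langle b_j,e_j\rangle_j-\sum_{j=j_0+1}^J\langle b_{j-1},e_{j-1}\rangle_{j-1}
=\langle b_J,e_J\rangle_J .
$$

This is (16). For (17), write $\theta_je_j=(1+\theta_j)s_j(e)-(e_j-Pe_{j-1})$. Since $1+\theta_j\le4$, the square root of the left side of (17) is at most $2\mathcal B(e,e)^{1/2}+\mathcal E(e,e)^{1/2}$. $\square$

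### 4.2 Geometry-independence of the upper bound

The term $\mathcal G$ is what allows (16) to be solved exactly in two sweeps. However, it charges first differences on every level. If $\mathcal K$ fills a volume, $\mathcal G(\bar v,\bar v)$ can be of order $J\|\nabla v\|^2$, so the Cauchy–Schwarz inequality alone loses a logarithm.

To avoid this loss we distinguish two regimes. Where $\theta_j$ is near $0$, the form $\mathcal G_j$ is small. Where $\theta_j$ is near $3$, (15) forces $\mathcal L_j$ to be near $\mathcal L_j^*$, which annihilates affine functions. The distance from these two regimes is measured by

$$
\omega_j=\theta_j(1-\theta_j/3)\in[0,3/4].
$$

The recursion (5) makes $\omega_j$ summable over the levels, for every $\mathcal K$.

**Lemma 3.** *For $v\in H_0^1(\Omega)$,*

$$\sum_{j=j_0}^J\sum_{y\in Z_j}h_j^d\,\omega_j(y)F_j(y)^2\lesssim\|\nabla v\|^2 .$$

*Proof.* Fix a hat function $\varphi=\varphi_{i,z}$ with $j_0\le i\le J$. For $j\ge i$ put $I_j=h_j^d\sum_{y\in Z_j}\theta_j(y)\varphi(y)$. If $j>i$, interpolation from $Z_{j-1}$ reproduces $\varphi$, so (5) gives

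$$I_{j-1}=4h_j^d\sum_{y\in Z_j}\chi_j(y)\varphi(y).$$

Furthermore,

$$4\chi_j-\theta_j=\frac{3\,\omega_j}{1+\theta_j}\ge\frac34\,\omega_j .$$

We sum the differences $I_{j-1}-I_j$ and use $I_J\ge0$ and $I_i\le3h_i^d$. Adding the term $j=i$, we obtain

$$\sum_{j\ge i}\sum_yh_j^d\,\omega_j(y)\varphi(y)\le5h_i^d .$$

On a closed cell $\overline T$ of level $i$, the $2^d$ vertex hat functions add up to one. Therefore

$$
\sum_{j\ge i}\ \sum_{y\in Z_j\cap\overline T}h_j^d\,\omega_j(y)\le5\cdot2^d\,|T| .
\tag{18}
$$

The rest is Carleson's embedding argument. Let $M$ be the uncentred maximal function of $|\nabla\tilde v|$ over cubes, and let $t>0$. If $F_j(y)>t$, the dyadic cell $y+[0,h_j)^d\subset Q_{j,y}$ is contained in $\{M>t\}$. Group these cells under the maximal ones, which are disjoint, and apply (18):

$$\sum_{(j,y):\,F_j(y)>t}h_j^d\,\omega_j(y)\le5\cdot2^d\,|\{M>t\}| .$$

Integrating against $2t\,dt$ and using the $L^2$ maximal theorem proves the claim. $\square$

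**Lemma 4.** *Let $v\in H_0^1(\Omega)$ and $\bar v=(\bar v_{j_0},\dots,\bar v_J)\in\mathcal X$. Then*

$$|\mathcal G(\bar v,e)|\lesssim\|\nabla v\|\;\mathcal B(e,e)^{1/2}\qquad\forall e\in\mathcal X .$$

*Proof.* Fix $j$ with $j_0\le j<J$. Put $\eta=\theta_j/3\in[0,1]$ and $\rho_j^2=\sum_yh_j^d\omega_j(y)F_j(y)^2$. We split $e_j=\eta e_j+(1-\eta)e_j$.

*The part $\eta e_j$.* By (15), the entries $\kappa_j^*-\kappa_j$ are nonnegative and have row sums $3-\theta_j$. The last statement of Lemma 1 therefore gives two bounds on $X_j$:

$$
|\mathcal L_j\bar v_j|\lesssim\theta_j\,h_jF_j,
\qquad
|\mathcal L_j\bar v_j|\lesssim|\mathcal L_j^*\bar v_j|+(3-\theta_j)\,h_jF_j .
$$

Multiply the first by $1-\eta$ and the second by $\eta$, and add. Since $(1-\eta)\theta_j=\eta(3-\theta_j)=\omega_j$, we get

$$|\mathcal L_j\bar v_j|\lesssim|\mathcal L_j^*\bar v_j|+\omega_jh_jF_j\quad\text{on }X_j .$$

As $e_j$ vanishes outside $X_j$ and $\omega_j^2\le\omega_j$, it follows that

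$$
|\mathcal G_j(\bar v_j,\eta e_j)|\lesssim\big(\|\mathbf 1_{X_j}\mathcal L_j^*\bar v_j\|_j+\rho_j\big)\,\|\theta_je_j\|_j .
\tag{19}
$$

*The part $q=(1-\eta)e_j$.* Consider a pair of nodes with $\kappa=\kappa_j(z,z')>0$, ordered so that $\eta(z)\ge\eta(z')$. Then

$$
q(z)-q(z')=\big(1-\eta(z')\big)\big(e_j(z)-e_j(z')\big)-\big(\eta(z)-\eta(z')\big)e_j(z).
$$

We have $\kappa\le\theta_j(z')$ by (15), and $0\le\eta(z)-\eta(z')\le\eta(z)(1-\eta(z'))$. Hence

$$
\kappa\,\big(1-\eta(z')\big)\le\kappa^{1/2}\omega_j(z')^{1/2},
\qquad
\kappa\,\big(\eta(z)-\eta(z')\big)\le\eta(z)\,\omega_j(z').
$$

Consequently,

$$
\kappa\,|\bar v_j(z)-\bar v_j(z')|\,|q(z)-q(z')|
\lesssim\omega_j(z')^{1/2}h_jF_j(z')\Big(\kappa^{1/2}|e_j(z)-e_j(z')|+\theta_j(z)|e_j(z)|\Big).
$$

Each node belongs to at most $3^d$ such pairs. Multiplying by $h_j^{d-2}$, summing, and using the Cauchy–Schwarz inequality, we find

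$$
|\mathcal G_j(\bar v_j,q)|\lesssim\rho_j\big(\mathcal G_j(e_j,e_j)^{1/2}+\|\theta_je_j\|_j\big).
\tag{20}
$$

Finally, sum (19) and (20) over $j$ and apply the Cauchy–Schwarz inequality once more. The factors containing $v$ are bounded by (14) and Lemma 3. Those containing $e$ are bounded by (17) and $\mathcal G\le\mathcal B$. $\square$

*Proof of Theorem 3.* (i) As finite element functions, $u_J=\sum_jw_j$. On $\mathcal K$ we have $w_J=b_J-\theta_Ju_J=3(x-u_J)$. Hence $U=u_J+w_J/3$ equals $x$ on $\mathcal K$, and it is a combination of active hat functions. Since $\sigma h_{j_0}^2\le4$, (12) gives $a(U,U)\lesssim x^T\mathsf Nx$.

(ii) Since $h_{j_0}^{-2}\le4+\sigma$, the estimates (13), (14) and the Poincaré inequality give $\mathcal E(\bar v,\bar v)\lesssim a(v,v)$. Let $e=u-\bar v$. By (16),

$$
\mathcal B(e,e)=\langle\theta_J(x-\bar v_J),e_J\rangle_J-\mathcal E(\bar v,e)-\mathcal G(\bar v,e).
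$$

We estimate the first two terms by the Cauchy–Schwarz inequality and the third by Lemma 4. This yields

$$
\mathcal B(e,e)^{1/2}\lesssim\|\mathbf 1_{\mathcal K}(x-\bar v_J)\|_J+a(v,v)^{1/2}.
$$

The claim follows from $\mathcal E(u,u)^{1/2}\le\mathcal E(\bar v,\bar v)^{1/2}+\mathcal B(e,e)^{1/2}$. $\square$

### 4.3 From nodal values to non-matching constraints

Let $B_\alpha$ be a ball of radius $(c_0+2\sqrt d)H$ centred at a point of $\operatorname{supp}\nu_\alpha$. In this subsection, functions are extended by zero outside $\Omega$, and $v_E$ denotes the mean of $v$ over $E$.

**Lemma 5.** *For all $v\in\widetilde V_h$,*

$$
\Big|\frac{\nu_\alpha(v)}{|\nu_\alpha|}-v_{B_\alpha}\Big|\lesssim H^{1-d/2}\|\nabla v\|_{L^2(B_\alpha)},
\tag{21}
$$

$$
\|\mathbf 1_{\mathcal K}(\mathsf T\nu(v)-\bar v_J)\|_J\lesssim\|\nabla v\| .
\tag{22}
$$

*Proof.* For $\xi\in\operatorname{supp}\nu_\alpha$ and $J\le j\le L$, let $T_j(\xi)\subset B_\alpha$ be the half-open cell of level $j$ containing $\xi$. We telescope the means over $B_\alpha,T_J(\xi),\dots,T_L(\xi)$. Consecutive means are compared by the Poincaré inequality, and on $T_L(\xi)$ we use that $v$ is a polynomial. This gives

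$$
|v(\xi)-v_{B_\alpha}|\lesssim\sum_{j=J}^Lh_j^{1-d/2}\|\nabla v\|_{L^2(T_j(\xi))}.
$$

Integrate against $\nu_\alpha/|\nu_\alpha|$. By (4), the masses $p_T$ that this probability measure gives to the cells of level $j$ satisfy $\sum_Tp_T^2\le\max_Tp_T\le c_0(h_j/H)^{d-1}$. By the Cauchy–Schwarz inequality, level $j$ contributes at most a constant times

$$(h_j/H)^{1/2}H^{1-d/2}\|\nabla v\|_{L^2(B_\alpha)}.$$

Summing over $j$ proves (21).

For $y\in\mathcal K$, the ball $B_{\alpha(y)}$ contains the cube of side $H$ centred at $y$. By the Poincaré inequality, (21) with $\alpha=\alpha(y)$ remains true with $\bar v_J(y)$ in place of $v_{B_\alpha}$. Each $B_{\alpha(y)}$ lies within distance $O(H)$ of $y$, so these balls have bounded overlap. Squaring and summing gives (22). $\square$

**Lemma 6.** *We have $\operatorname{Ran}(\mathsf W)=\operatorname{Ran}(\mathsf C)$, and*

$$
r^T\mathsf S^+r\lesssim r^T\mathsf W^+r\qquad\forall r\in\operatorname{Ran}(\mathsf C),
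\tag{23}
$$

$$
\nu(v)^T\mathsf W^+\nu(v)\lesssim\|\nabla v\|^2+H^{-2}\|v\|^2\qquad\forall v\in\widetilde V_h .
\tag{24}
$$

*Proof.* Since $V_j\subset\widetilde V_h$ for $j\le L$, we have $\operatorname{Ran}(\mathsf W)=\operatorname{Ran}(\mathsf C_h)$. This equals $\operatorname{Ran}(\mathsf C)$ by Assumption 1. As in (3),

$$
r^T\mathsf W^+r=\min\Big\{h^{d-2}|p_h|^2+\sum_{J\le j<L}\|p_j\|_j^2:\ \ \nu\Big(p_h+\sum_{J\le j<L}p_j\Big)=r\Big\}.
$$

Here $p_h\in\widetilde V_h$, $p_j\in V_j$, and $|p_h|$ is the Euclidean norm of the nodal values.

The minimizer gives coefficient zero to every basis function that vanishes on $\Gamma$. Thus $p=p_h+\sum p_j$ belongs to $V_h$. By (12), the inverse inequality and $\sigma\le H^{-2}$, we have $a(p,p)\lesssim r^T\mathsf W^+r$. Together with (3), this proves (23).

For (24), note that $h^{d-2}|p_h|^2\lesssim h^{-2}\|p_h\|^2$. If $J=L$, take $p_h=v$. Otherwise take

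$$p_J=\bar v_J,\qquad p_j=\bar v_j-P\bar v_{j-1}\quad(J<j<L),\qquad p_h=v-\bar v_{L-1}.$$

These functions add up to $v$, and (13) and (14) give the bound. $\square$

*Proof of Theorem 1.* Let $g\in\operatorname{Ran}(\mathsf C)$, $x=\mathsf Tg$ and $r=g-\mathsf C_Jx$. Then

$$g^T\Pi_{\mathsf W}g=x^T\mathsf Nx+r^T\mathsf W^+r .$$

Every function in $V_J$ that equals $x$ on $\mathcal K$ is mapped by $\nu$ to $\mathsf C_Jx$, because the remaining hat functions of level $J$ vanish on $\Gamma$.

*Lower bound.* The function $U$ of Theorem 3(i) lies in $V_h\cap V_J$. Hence $g=\nu(U)+r$ and $r\in\operatorname{Ran}(\mathsf C)$. By (3) and (23),

$$
g^T\mathsf S^+g\le2a(U,U)+2r^T\mathsf S^+r\lesssim x^T\mathsf Nx+r^T\mathsf W^+r .
$$

*Upper bound.* Let $v$ be the minimizer in (3), so that $x=\mathsf T\nu(v)$. Theorem 3(ii) and (22) give $x^T\mathsf Nx\lesssim a(v,v)$.

The function $v'=\bar v_J+\mathbf 1_{\mathcal K}(x-\bar v_J)\in V_J$ equals $x$ on $\mathcal K$, so $r=\nu(v-v')$. By (24), then (13), (22) and the inverse inequality,

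$$
r^T\mathsf W^+r\lesssim\|\nabla(v-v')\|^2+H^{-2}\|v-v'\|^2\lesssim\|\nabla v\|^2 .
$$

Since $a(v,v)=g^T\mathsf S^+g$, the proof is complete. $\square$

## 5 Spectral analysis of the inexact variant

The solve with $\mathsf W$ accounts for neighbouring constraints that are nearly dependent. For stable discretizations it can be dropped. Let

$$\mathsf D=H^{2-d}\operatorname{diag}\big(|\nu_1|^2,\dots,|\nu_l|^2\big),$$

and let $\Pi_{\mathsf D}$ be the matrix (10) with $\mathsf D^{-1}$ in place of $\mathsf W^+$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that every ball of radius $H$ meets at most $c_1$ of the supports of the $\nu_\alpha$, and that, for some $\beta\in(0,1]$,*

$$
\mathsf S\ge\beta^2\,\mathsf D .
\tag{25}
$$

*Then $\operatorname{Spec}(\Pi_{\mathsf D}\mathsf S)\subset[c\beta^2,C]$, where $c,C>0$ depend only on $d$, $k$, $c_0$ and $c_1$.*

*Proof.* The proof of Theorem 1 uses $\mathsf W$ only through (23) and (24). By (25), inequality (23) holds for $\mathsf D$ with constant $\beta^{-2}$. By (21),

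$$
\nu(v)^T\mathsf D^{-1}\nu(v)\lesssim\sum_\alpha\Big(\|\nabla v\|_{L^2(B_\alpha)}^2+H^{-2}\|v\|^2_{L^2(B_\alpha)}\Big)\qquad\forall v\in\widetilde V_h .
$$

The overlap of the balls $B_\alpha$ is $\lesssim c_1$, so (24) holds for $\mathsf D$ as well. $\square$

**Remark 3.** On a shape-regular, quasi-uniform hypersurface mesh with $h_\Gamma$ comparable to $H$, the matrix $\mathsf D$ is equivalent to $h_\Gamma$ times the multiplier mass matrix. Thus (25) is the rescaled inf-sup condition used in [1, Section 4.2].

It can also be verified locally. Suppose there are $v_\alpha\in V_h$ with $\nu_{\alpha'}(v_\alpha)=|\nu_\alpha|\delta_{\alpha\alpha'}$ and $a(v_\alpha,v_\alpha)\le c_2H^{d-2}$, and that each point lies in at most $c_2$ of their supports. Inserting $\sum_\alpha g_\alpha v_\alpha/|\nu_\alpha|$ in (3) gives $\mathsf S\ge c_2^{-2}\mathsf D$.

The background solve may be inexact too.

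**Corollary 1.** *Let $\widehat{\mathsf A}$ be SPD with $a_0\widehat{\mathsf A}\le\mathsf A\le a_1\widehat{\mathsf A}$, where $a_0>0$. Let $\Pi=\Pi_{\mathsf W}$ under the hypotheses of Theorem 1, or $\Pi=\Pi_{\mathsf D}$ under those of Theorem 4, and let $g\in\operatorname{Ran}(\mathsf C)$. Then MINRES for (2), preconditioned by $\operatorname{diag}(\widehat{\mathsf A}^{-1},\Pi)$, reduces the preconditioned residual norm by a factor $\varepsilon\in(0,1)$ in $O(\log(2/\varepsilon))$ iterations. The implied constant depends only on $a_0$, $a_1$ and the constants $c_*,c^*$ for which $\Pi$ satisfies (11).*

*Proof.* The constraint residuals remain in $\operatorname{Ran}(\mathsf C)$, and the multiplier matters only modulo $\ker\mathsf C^T$. We may therefore assume that $\mathsf C$ has full row rank. The eigenvalues of $\Pi\,\mathsf C\widehat{\mathsf A}^{-1}\mathsf C^T$ lie in $[a_0c_*,a_1c^*]$. By the bounds of Rusten and Winther [24], the spectrum of the preconditioned system lies in

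$$
\Big[\tfrac12\big(a_0-\sqrt{a_0^2+4a_1c^*}\big),\ \tfrac12\big(a_1-\sqrt{a_1^2+4a_0c_*}\big)\Big]
\cup
\Big[a_0,\ \tfrac12\big(a_1+\sqrt{a_1^2+4a_1c^*}\big)\Big].
$$

The standard MINRES estimate gives the result. $\square$

## 6 Computational cost and examples

### 6.1 Cost

Join two constraints if their supports are within distance $H$, and let $n_c$ be the number of connected components of the resulting graph. It exceeds neither $l$ nor the number of connected components of $\Gamma$.

**Proposition 1.** *Under Assumption 2 there are $O(l+n_cJ)$ active nodes. Given $\mathsf C_J$ and the masses $|\nu_\alpha|$, the matrix $\Pi_{\mathsf D}$ can be set up and applied in $O(l+n_cJ)$ arithmetic operations. The same holds for $\Pi_{\mathsf W}$, apart from forming $\mathsf W$ and solving one system with it.*

*Proof.* A component with $l'$ constraints lies within distance $O(H)$ of a connected polygonal tree of length $O(l'H)$. Its active nodes of level $j$ lie within distance $O(h_j)$ of this tree, so there are $O(1+l'H/h_j)$ of them. Summing over $j\le J$ and over the components gives the first claim.

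The recursions (5)–(7) take $O(1)$ operations per active node. By (8), applying $\mathsf N$ consists of the linear map $x\mapsto(w_j)_j$, a diagonal scaling, and the transposed map. The transposed map is evaluated by reversing the order of the operations, at comparable cost. Finally, $\mathsf T$ and $\mathsf C_J$ have $O(l)$ nonzero entries. $\square$

The cost is thus $O(l)$ when the components carry at least $J$ constraints on average. If $\Gamma$ moves over a fixed uniform grid, $\widehat{\mathsf A}$ is unchanged. Adding or removing one node of $\mathcal K$ changes at most $2^d$ weights $\theta_j(y)$ per level.

### 6.2 Capacitance matrices

Let $V_h=V_L$ and $\sigma=0$, and let the $\nu_\alpha$ be unit point masses at distinct interior nodes. Then $\mathsf S$ is a principal submatrix of $\mathsf A^{-1}$. With $H=h$ we have $\mathsf C_J\mathsf T=\mathsf I$, so $\Pi_{\mathsf W}=\mathsf N$. Hence every principal submatrix of the inverse discrete Laplacian is preconditioned by the corresponding $\mathsf N$, with a condition number bounded in terms of $d$ alone.

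No preconditioner that treats the components of $\Gamma$ separately has this property. To see this, constrain all interior nodes of the planes $\xi_d=1/2$ and $\xi_d=1/2+\delta$, where $\delta\le1/4$ is a positive multiple of $h$. Let $g_0$ be the vector of nodal values of $\prod_{i<d}\sin\pi\xi_i$.

The datum $(g_0,g_0)$ has an extension of energy $O(1)$. Every extension of $(g_0,-g_0)$ has energy at least a constant times $1/\delta$, by integration across the gap. A matrix that is block diagonal with respect to the two planes assigns the same value to both data. By (3), the preconditioned condition number is at least a constant times $1/\delta$.

### 6.3 The single-layer operator

Since the constants do not depend on $H/h$, we may let $h$ tend to zero.

**Corollary 2.** *Let $H=2^{-J}\le 1/2$ and $c_3\ge1$. Let $K_1,\dots,K_l\subset[1/4,3/4]^3$ be flat polygonal panels of diameter at most $c_3H$. Suppose that each $K_\alpha$ contains a disc of radius $H/c_3$, and that the ball with the same centre $\xi_\alpha$ and radius meets no other panel. Let $\nu_\alpha$ be the area measure on $K_\alpha$, let $\sigma=0$, and put*

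$$
\mathsf V_{\alpha\alpha'}=\int_{K_\alpha}\int_{K_{\alpha'}}\frac{ds(\xi)\,ds(\xi')}{4\pi|\xi-\xi'|}.
$$

*Then the spectral condition number of $\Pi_{\mathsf D}\mathsf V$ is bounded in terms of $c_3$ alone.*

*Proof.* The number $\mu^T\mathsf V\mu$ is the supremum of $(\mu^T\nu(v))^2/\|\nabla v\|^2_{L^2(\mathbb R^3)}$ over nonzero $v\in C_c^\infty(\mathbb R^3)$. Define $\mathsf S_\infty$ by the same supremum over $H_0^1(\Omega)$. A fixed cutoff and the Sobolev inequality show that $\mathsf S_\infty\le\mathsf V\le C\,\mathsf S_\infty$ with an absolute constant $C$.

The functions $v_\alpha(\xi)=(1-2c_3|\xi-\xi_\alpha|/H)_+$ have non-overlapping supports, and $v_\alpha$ vanishes on the other panels. Testing with $\sum_\alpha\mu_\alpha v_\alpha$ gives $\mathsf S_\infty\ge cH^3\,\mathsf I\ge c'\mathsf D$, where $c,c'>0$ depend only on $c_3$.

The centres $\xi_\alpha$ are $H/c_3$-separated, which bounds $c_1$. Assumption 2 holds for every $L\ge J$, with $c_0$ depending only on $c_3$. The Schur complements for $V_h=V_L$ converge to $\mathsf S_\infty$ as $L\to\infty$, while $\Pi_{\mathsf D}$ does not depend on $L$. We apply Theorem 4 for large $L$ and pass to the limit. $\square$

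## 7 Conclusions

On dyadic tensor-product grids, and under the elementwise condition (4), the inverse of the fictitious domain Schur complement is spectrally equivalent to the sum of an explicit multilevel term and a near-field term. The constants do not depend on the immersed geometry, and no inf-sup condition is needed. For stable couplings of bounded density, the near-field solve reduces to a diagonal scaling. The constrained Poisson problem can then be solved with $O(\log(1/\varepsilon))$ applications of the unmodified background preconditioner, and the multiplier preconditioner involves only the nodes next to $\Gamma$.

Three matters remain open. We have neither optimized the constants nor tested the method numerically. Strongly graded immersed meshes are not covered by the diagonal variant. For the Stokes problem, a convergence rate independent of the geometry also requires a preconditioner for the constrained pressure matrix $\mathsf S_0$.

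## A Appendix: Proof of Lemma 1

*Estimate (12).* Multilinear functions are harmonic on each cell. For $j\le j'$, integrate by parts on the cells of level $j$ and use the inverse trace inequalities on levels $j$ and $j'$. Since $\|w_j\|\le h_j\|w_j\|_j$ and $\|\nabla w_j\|\lesssim\|w_j\|_j$, this gives

$$
|(\nabla w_j,\nabla w_{j'})_\Omega|\lesssim h_j^{-1/2}\|\nabla w_j\|\;h_{j'}^{-1/2}\|w_{j'}\|\lesssim2^{-(j'-j)/2}\,\|w_j\|_j\|w_{j'}\|_{j'} .
$$

Summation yields $\|\nabla w\|^2\lesssim\sum_j\|w_j\|_j^2$. Also, $\|w\|\le\sum_{j\ge i}h_j\|w_j\|_j\lesssim h_i(\sum_j\|w_j\|_j^2)^{1/2}$.

*Estimate (13) and the difference bound.* The first inequality in (13) is Jensen's inequality on the non-overlapping averaging cubes. For the second, the restriction of $\bar v_j$ to a cell with vertex $y$ depends only on $\tilde v|_{Q_{j,y}}$ and reproduces constants. The Poincaré inequality on $Q_{j,y}$ and bounded overlap give the claim. The bound on $\bar v_j(z)-\bar v_j(z')$ follows from the $L^1$ Poincaré inequality on $Q_{j,z}$.

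*Estimate (14).* For $y\in X_j$, both $(\bar v_j-P\bar v_{j-1})(y)$ and $(\mathcal L_j^*\bar v_j)(y)$ are linear functionals of $\tilde v$. They vanish on affine functions and are bounded by a constant times $h_j^{-d/2}\|\tilde v\|_{L^2(Q_{j,y})}$. It therefore suffices to prove the following case of Dorronsoro's estimate [20]:

$$
\sum_{j\ge1}h_j^{-2}\sum_{y\in Z_j}\ \inf_{p\text{ affine}}\|\tilde v-p\|^2_{L^2(Q_{j,y})}\lesssim\|\nabla\tilde v\|_{L^2(\mathbb R^d)}^2 .
$$

For each $j$, split $\tilde v=v^\flat+v^\sharp$ into its parts with frequencies $|\zeta|\le2^j$ and $|\zeta|>2^j$. By the Bramble–Hilbert lemma and bounded overlap, the term of level $j$ is at most a constant times

$$h_j^2\|\nabla^2v^\flat\|_{L^2(\mathbb R^d)}^2+h_j^{-2}\|v^\sharp\|^2_{L^2(\mathbb R^d)}.$$

The claim follows from Plancherel's theorem and

$$
\sum_{j:\,2^j\ge|\zeta|}4^{-j}|\zeta|^4+\sum_{j:\,2^j<|\zeta|}4^j\lesssim|\zeta|^2 .\qquad\square
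$$
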